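# The Energy–Accuracy Limit of Over-the-Air Federated Learning from Heterogeneous Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** In over-the-air (OTA) federated learning (FL), $N$ users transmit simultaneously and a noisy multiple access channel adds their updates. With analog signalling, the resulting error is inversely proportional to the energy spent. We determine how well any protocol can do, allowing arbitrary coding, any bandwidth and unlimited use of the downlink. Let $E$ be the energy per user and per model parameter, in units of the noise variance. As the number of users and then the dimension grow, the least mean-squared error per coordinate in a sum of independent standard Gaussian updates tends to $1/E$ for $E\le1$ and to $e^{1-E}$ for $E\ge1$. The same function gives the minimax excess loss of smooth strongly convex FL with heterogeneous data, including its constant. The converse is stronger than the cut-set bound and rests on a correlation inequality for Gaussian measures on lattices. The matching aggregation algorithm uses one feedback message and a bandwidth that does not depend on $N$. Without feedback, any protocol with such a bandwidth loses at least half of the exponent.

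## I. Introduction

Federated learning (FL) trains a common model on data that remain with the users [2]. Two difficulties shape its design. The users' data are heterogeneous, so their gradients disagree even at the optimal model. In addition, their updates must cross a shared and noisy uplink.

Over-the-air (OTA) FL addresses the second difficulty by letting the channel add the updates [3]. Its cost is that channel noise enters the optimization. Sery, Shlezinger, Cohen and Eldar [1] showed that time-varying precoding restores the convergence of local stochastic gradient descent with heterogeneous data. In their bound, the channel contributes an error inversely proportional to $N^2$ and to the energy each user has spent. Later work refined the aggregation and the handling of heterogeneity [4]. Such analyses concern particular algorithms, and leave open how much accuracy a given amount of energy can buy.

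Information theory provides partial answers. Limits up to constant or logarithmic factors are known for OTA optimization with a common objective [5], [6] and for OTA estimation [7]. Energy–distortion tradeoffs for reconstructing individual sources were studied in [10]. The closest work is that of Nazer and Gastpar [8] on summing independent Gaussian sources. They showed that analog transmission is optimal with one channel use per coordinate, and gave a lattice scheme for $m$ uses. For many users with energy $E$ each, its distortion is $(m/E)^m$, which is at best $e^{-E/e}$. The cut-set lower bound is $e^{-E}$. These bounds have different exponents for large $E$, and their ratio is unbounded for small $E$.

Here we close this gap for systems with many users and a reliable downlink. The limit is

$$
D^*(E)=\begin{cases}1/E,&0<E\le 1,\\ e^{1-E},&E\ge 1.\end{cases}\tag{1}
$$

Our main result is the converse: no protocol does better than (1), whatever its coding, bandwidth or use of feedback. We attain (1) with the *count-and-add* algorithm, in which the server counts quantized updates over the air and then adds their residuals in analog form.

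We derive three further results. First, if the local gradients at the optimum have mean square $\zeta^2$ per coordinate, the minimax excess loss of $\mu$-strongly convex FL in dimension $d$ is asymptotically $d\zeta^2D^*(E)/(2\mu N^2)$. Second, OTA protocols without feedback have distortion at least $e^{-E/2}$. Third, with feedback, exact sums can be computed at Shannon's minimum energy per bit, uniformly in the number of users.

Section II sets up the model. Section III presents the algorithm and the theorems, Section IV evaluates the bounds, and Section V concludes. The main proofs are in the appendix.

Throughout, logarithms are natural and $\|\cdot\|$ is the Euclidean or operator norm. We write $H$, $h$ and $I$ for entropy, differential entropy and mutual information. The variance of a random vector is the trace of its covariance.

## II. System Model

### A. Federated Learning

User $i\in\{1,\dots,N\}$ holds an empirical loss $f_i:\mathbb R^d\to\mathbb R$. The server seeks the minimizer $\theta^*$ of $F=\frac1N\sum_i f_i$. Local computation is unrestricted. We assume the following.

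- **AS1.** Each $\nabla f_i$ is $L$-Lipschitz, and $F$ is $\mu$-strongly convex, where $0<\mu\le L$.
- **AS2.** The heterogeneity satisfies $\frac1N\sum_i\|\nabla f_i(\theta^*)\|^2\le d\zeta^2$, where $\zeta>0$.
- **AS3.** Both $\|\theta^*\|$ and $\max_i\|\nabla f_i(\theta^*)\|$ are at most $B$. The bound $B\ge\max(2,1/\mu)\,\zeta\sqrt d$ does not depend on $N$.

### B. Communication Channel Model

As in [1], the uplink is a Gaussian multiple access channel (MAC) and the downlink is ideal. The server receives

$$
y_t=\sum_{i=1}^N a_{i,t}+w_t,\qquad t=1,\dots,n,\tag{2}
$$

where the $w_t$ are independent $\mathcal N(0,1)$ variables.

In a *protocol*, the symbol $a_{i,t}$ may be any function of the data of user $i$, its private randomness, randomness common to all parties, and $y_1,\dots,y_{t-1}$. This covers every message the server could send. The length $n$ is finite but arbitrary, and may depend on $N$. Write $a_i=(a_{i,t})_{t\le n}$. The protocol *has energy $E$* if

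$$
\frac1{Nd}\sum_{i=1}^N\mathbb E\|a_i\|^2\le E.\tag{3}
$$

### C. Analog Aggregation

The basic step of FL is to estimate the sum $S=\sum_i x_i$ of vectors $x_i\in\mathbb R^d$ held by the users. The *distortion* of an estimate $\hat S$ is

$$
D_N=\tfrac1d\,\mathbb E\|\hat S-S\|^2 .
$$

The corresponding error in the average is $D_N/N^2$ per coordinate. In analog aggregation each user sends $\sqrt E\,x_i$. If $\mathbb E\|x_i\|^2\le d$, this protocol has energy $E$ and distortion $1/E$.

### D. Problem Formulation

We seek the least distortion attainable with energy $E$. We also seek the minimax excess loss

$$
\varepsilon(N,d,E)=\inf\ \sup\ \mathbb E\big[F(\hat\theta)-F(\theta^*)\big].
$$

Here $\hat\theta$ is the server's output, and the supremum is over losses satisfying AS1–AS3. The infimum is over protocols that obey (3) on every such instance, counting the energy of the whole training run.

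## III. The Count-and-Add Algorithm

### A. Precoding and Reception Algorithm

The algorithm is built on a counting step. Each user holds an index in $\{1,\dots,M\}$, and the server wants the number $N_k$ of users holding each index $k$. Fix $\alpha\in(0,1/2)$ and positive weights $p_k$ with $\sum_kp_k\le1$, and put

$$
T_k=\frac{2}{(1-\alpha)^2}\log\frac{10}{\alpha p_k}.
$$

Counting proceeds in two stages.

1. The users holding $k$ send $\sqrt{T_k}$ in slot $k$. The server divides the output by $\sqrt{T_k}$. If the result is within $\alpha$ of an integer, that integer is its estimate $\hat N_k$.
2. The server announces the undecided indices. Their holders send $2\sqrt{T_k}$ in a second slot reserved for $k$. The server divides this output by $2\sqrt{T_k}$ and rounds it.

**Lemma 1.** *The errors $\hat N_k-N_k$ are functions of the channel noise alone, and $\sum_k\mathbb E(\hat N_k-N_k)^2\le\alpha$. A user holding $k$ spends expected energy at most $T_k+4/\alpha^2$.*

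*Proof:* See Appendix B. ∎

Now fix a target distortion $\delta\in(0,1)$. From the common randomness, draw independent codewords $c_1,\dots,c_M\sim\mathcal N(0,(1-\delta)I_d)$.

> **Algorithm 1: count-and-add**
>
> 1. User $i$ selects the index $k_i$ that minimizes $2\log k+\|x_i-c_k\|^2/\delta$.
> 2. The server counts the indices, using $p_k=\alpha k^{-1-\alpha}/(1+\alpha)$.
> 3. All users send $(x_i-c_{k_i})/\sqrt\delta$ simultaneously, and the server receives $\tilde y\in\mathbb R^d$.
> 4. The server outputs $\hat S=\sum_k\hat N_kc_k+\sqrt\delta\,\tilde y$.

The algorithm takes $2M+d$ channel uses.

### B. Performance Analysis

We begin with the converse.

**Theorem 1.** *Fix $d$ and $E>0$. Let the $x_i$ be independent with a common density $\nu$, with $\mathbb E\|x_i\|^2\le d$ and entropy power $\beta=e^{2h(\nu)/d}/(2\pi e)>0$. Every sequence of protocols with energy $E$ satisfies*

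$$
\liminf_{N\to\infty}D_N\ge\beta e^{1-E}.\tag{4}
$$

*If $E\le1$, then also $\liminf_N D_N\ge1/(E+\beta^{-1}-1)$. In particular, for standard Gaussian vectors, $\liminf_ND_N\ge D^*(E)$.*

*Proof:* See Appendix A. ∎

The next theorem matches this bound, even for updates that are dependent or chosen adversarially.

**Theorem 2.** *For every $E>0$ and $\epsilon>0$ there is a $d_0$ with the following property. Let $d\ge d_0$, and suppose that either*

- *the $x_i$ are standard Gaussian; or*
- *the $\|x_i\|$ are bounded by a given constant, and $\frac1N\sum_i\mathbb E\|x_i\|^2\le d$.*

*Then a single protocol with at most one feedback message has energy $E$ and distortion $D_N\le D^*(E)+\epsilon$ for every $N$. In the Gaussian case it takes $O(d)$ channel uses.*

*Proof:* See Appendix B. ∎

Thus analog aggregation is asymptotically optimal among all protocols precisely when $E\le1$. Above that threshold, the optimal distortion decays exponentially with energy. The same law holds for learning.

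**Theorem 3.** *For every $E>0$,*

$$
\lim_{d\to\infty}\ \limsup_{N\to\infty}\ \left|\frac{2\mu N^2}{d\zeta^2}\,\varepsilon(N,d,E)-D^*(E)\right|=0 .\tag{5}
$$

*With the other parameters fixed, the upper bound is attained with $O(\log N)$ channel uses.*

*Proof:* See Appendix C. ∎

The smoothness $L$ does not appear in (5). The iterative part of training can be carried out with vanishing energy, and almost the whole budget goes to one accurate sum of the heterogeneous gradients.

The downlink is essential for this performance.

**Theorem 4.** *Fix $d$, and let the $x_i$ be independent standard Gaussian vectors. Consider protocols with energy $E$ and length $n=o(N/\log N)$ whose inputs do not depend on past outputs. Then $\liminf_ND_N\ge e^{-E/2}$.*

*Proof:* See Appendix D. ∎

### C. Extension to Exact Aggregation

Digital FL systems need the exact modular sum of quantized updates. Let $C_N(P)$ be the capacity, in nats per channel use, for computing the sum of $N$ independent uniform vectors over a prime field through (2). The designer chooses the field, feedback is allowed, and each user has average power $P$.

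Revealing all messages but one gives $C_N(P)\le\frac12\log(1+P)$. Compute-and-forward achieves $\frac12\log^+(1/N+P)$ [9]. For many users and small $P$, time sharing turns this rate into $P/(2e)$. Counting recovers the missing factor $e$.

**Corollary 1.** $\displaystyle\lim_{P\to0}\ \inf_{N}\ C_N(P)/P=1/2.$

*Proof:* Apply Lemma 1 with $M$ prime and $p_k=1/M$. Modulo $M$, the quantity $\sum_kk\hat N_k$ is the desired sum plus a noise term. That term is independent of the inputs and is nonzero with probability at most $\alpha$.

Over repetitions of this step, a common linear code delivers sums reliably at any rate below $(1-\alpha)\log M-\log2$ per repetition [8]. Each repetition takes $2M$ channel uses and energy $2(1-\alpha)^{-2}\log M+O_\alpha(1)$. Idle slots reduce the power to any sufficiently small $P$. None of these quantities depends on $N$. Let $P\to0$, then $M\to\infty$, then $\alpha\to0$. ∎

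### D. Discussion

The threshold in (1) has a simple interpretation. Quantizing to residual variance $v\le1$ costs energy $\log(1/v)$, and adding the residuals with distortion $D$ costs $v/D$. The total is least at $v=\min(1,D)$. With a separate channel for each user, this hybrid digital–analog strategy is easy to implement. Theorem 2 implements it on a shared channel of fixed size, and Theorem 1 shows that nothing improves on it.

The algorithm combines known ideas: type-based multiple access [12], decision feedback [13], hybrid coding [15], and an index selection rule modelled on [14]. The learning protocol uses control variates, as in [16]. The converse uses the lattice inequality of Regev and Stephens-Davidowitz [11] and a partition argument in the style of [17]. The inequality of [11] holds for every shift of every lattice, which is why feedback cannot evade it.

The results have limitations. Theorem 1 lets $N$ grow with $d$ fixed and provides no rate of convergence, so it does not settle the regime $d\gg N$. The bandwidth of Algorithm 1 grows rapidly as its distortion approaches $D^*(E)$. The optimal tradeoff at a prescribed bandwidth is not determined here.

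## IV. Numerical Evaluations

The table evaluates the distortion formulas for Gaussian updates in the many-user limit. Its entries are computed from the formulas and are not simulations.

| $E$ | Analog, $1/E$ | Lattice scheme [8], best $m$ | **Optimum, $D^*(E)$** | Cut-set bound, $e^{-E}$ |
|---|---|---|---|---|
| 0.5 | 2 | 2 | **2** | 0.61 |
| 1 | 1 | 1 | **1** | 0.37 |
| 2 | 0.5 | 0.5 | **0.37** | 0.14 |
| 4 | 0.25 | 0.25 | **0.050** | 0.018 |
| 8 | 0.125 | 0.053 | **0.00091** | 0.00034 |

At $E=8$, the optimum is about 21 dB below analog aggregation and about 18 dB below the lattice scheme.

## V. Conclusions

For many users and high-dimensional models, the single function $D^*(E)$ gives the best accuracy of both aggregation and strongly convex learning over a Gaussian MAC. Analog transmission is optimal up to one unit of energy per user and parameter. Beyond that point the optimal error falls exponentially. One feedback message suffices to attain the optimal aggregation error without dividing the channel among the users.

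## Appendix

### A. Proof of Theorem 1

We show that, after suitable side information is revealed, the server's posterior is close to a Gaussian measure on a lattice. Lemma A.1 bounds the variance of such a measure in terms of the energy that similar users have in common. Lemma A.2 charges whatever the server learns about individual users to the remaining energy. Lemma A.3 supplies the local approximation. We prove the lemmas first and then combine them.

Let the *state* $u_i$ consist of $x_i$ and the private randomness of user $i$, and write $u=(u_i)_i$. Include the common randomness in the observation $y$. Let $a_i(v)\in\mathbb R^n$ be the sequence that user $i$ would send in state $v$ when fed the realized outputs. By (2), the likelihood of the states is proportional to

$$
\exp\Big(-\tfrac12\big\|y-\textstyle\sum_ia_i(u_i)\big\|^2\Big).\tag{A.1}
$$

Also, if each entry $v_t$ of a random vector $v$ is determined before $w_t$ is drawn, then

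$$
\mathbb E\exp\big(\langle w,v\rangle-\|v\|^2/2\big)=1.\tag{A.2}
$$

**A variance bound on lattices.** For a full-rank lattice $\Lambda$ in a Euclidean space, let

$$
g_\Lambda(t)=\sum_{v\in\Lambda}e^{-\|v+t\|^2/2}\Big/\sum_{v\in\Lambda}e^{-\|v\|^2/2}.
$$

Poisson summation gives $g_\Lambda\le1$. The main theorem of [11] states that, for all $t,t'$,

$$
g_\Lambda(t)^2g_\Lambda(t')^2\le g_\Lambda(t+t')\,g_\Lambda(t-t').\tag{A.3}
$$

**Lemma A.1.** *Let $\tau>0$, and let $(\bar a^j,\bar x^j)\in\mathbb R^n\times\mathbb R^d$ for $j=0,\dots,m$. For $z\in\mathbb Z^m$ put*

$$
a(z)=\sum_{j\ge1}z_j(\bar a^j-\bar a^0),\qquad x(z)=\sum_{j\ge1}z_j(\bar x^j-\bar x^0),\qquad Q(z)=\|a(z)\|^2+\tau\|z\|^2 .
$$

*Let $V(b)$ be the variance of $x(z)$ under the law $G_b(z)\propto e^{-Q(z)/2+\langle b,z\rangle}$. Then $V(b)\ge V(0)$ for every $b$. Moreover, there is a function $\psi>0$ on $\mathbb R^d$ with $\int\psi\le1$ such that, for all $j$, all $v\in\mathbb R^d$ and all $\lambda>0$,*

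$$
-2\log\psi(v)\le d\log\frac{2\pi}{e\lambda}+\lambda\big(V(0)+d\tau\big)+\|\bar a^j\|^2+\tau+\frac{\|v-\bar x^j\|^2}{\tau}.\tag{A.4}
$$

*Proof:* Regard $\mathbb Z^m$ as a lattice $\Lambda$ with squared norm $Q$. Taking logarithms in (A.3) and letting $t'\to0$ gives $\nabla^2\log g_\Lambda(t)\succeq\nabla^2\log g_\Lambda(0)$. This Hessian is the covariance of the Gaussian measure on $\Lambda+t$ minus the identity. Hence $V(b)\ge V(0)$.

By Poisson summation, the characteristic function of $G_0$ is the function $g$ of the dual lattice scaled by $2\pi$. Thus the characteristic function $\varphi$ of $x(z)$ under $G_0$ is positive, and (A.3) gives $\varphi(2\omega)\ge\varphi(\omega)^4$. If $\Gamma$ is the covariance of $x(z)$ under $G_0$, then

$$
\varphi(\omega)\ge\lim_{k\to\infty}\varphi(2^{-k}\omega)^{4^k}=e^{-\omega^{\mathsf T}\Gamma\omega/2}.
$$

Let $\phi_\tau$ be the $\mathcal N(0,\tau I_d)$ density. Fourier inversion yields

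$$
\rho:=\sum_zG_0(z)\phi_\tau(x(z))\ge\det\big(2\pi(\Gamma+\tau I_d)\big)^{-1/2}.\tag{A.5}
$$

Define

$$
\psi(v)=\frac{\sum_ze^{-\|\bar a^0+a(z)\|^2/2-\tau\|z\|^2/2}\,\phi_\tau\big(v-\bar x^0-x(z)\big)}{\sum_ze^{-Q(z)/2}} .
$$

Then $\int\psi\le1$, because $g_\Lambda\le1$ and any component of the shift orthogonal to the lattice only reduces the sum.

Shift $z$ by the $j$th unit vector, or by zero if $j=0$, and expand the squares. The cross terms are linear in $z$, while the weights $G_0(z)\phi_\tau(x(z))$ are even. Jensen's inequality gives

$$
\psi(v)\ge\rho\,\exp\Big(-\tfrac12\|\bar a^j\|^2-\tfrac\tau2-\tfrac1{2\tau}\|v-\bar x^j\|^2\Big).
$$

Now (A.4) follows from (A.5) and $\log\det X\le\operatorname{tr}X-d$, applied to $X=\lambda(\Gamma+\tau I_d)$. ∎

**Information about individual users.**

**Lemma A.2.** *Fix $K$ and $R$. Select at most $K$ disjoint classes of users, in a way that may depend on all variables of the system, such that $\|a_i\|\le R$ for every classified user. Let $m_i$ be the mean of the transmitted signals in the class of $i$, and put $m_i=0$ if $i$ is unclassified. Then*

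$$
2I(u;y)+\sum_i\mathbb E\|m_i\|^2\le NdE+o(N).
$$

*Proof:* Independently of the system, draw two independent sets $\mathcal U$ and $\mathcal V$. They contain each user independently with probabilities $p=N^{-1/2}$ and $p'=N^{-3/4}$, respectively. Put $\mathcal W=\mathcal U\setminus\mathcal V$. The states are independent, so the chain rule gives

$$
\mathbb E\,I(u_{\mathcal W};y\mid u_{\mathcal W^c})\ge\mathbb E\sum_{i\in\mathcal W}I(u_i;y\mid u_1,\dots,u_{i-1})=p(1-p')I(u;y).\tag{A.6}
$$

For $i$ in class $C$, put $\hat m_i=(p'|C|)^{-1}\sum_{k\in C\cap\mathcal V}a_k$. For unclassified $i$, put $\hat m_i=0$. Define

$$
\chi_i=\frac{\mathbf 1\{i\in\mathcal U\}-p}{1-p},\qquad \Delta=\sum_i\chi_i(a_i-\hat m_i).
$$

Given the system variables, $\hat m_i$ has mean $m_i$ and variance at most $R^2/(p'|C|)$. The $\chi_i$ are independent and centered. Therefore

$$
\mathbb E\|\Delta\|^2\le\frac p{1-p}\Big(\sum_i\mathbb E\|a_i-m_i\|^2+\frac{KR^2}{p'}\Big).\tag{A.7}
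$$

Since $\chi_i=1$ on $\mathcal U$, the vector $\sum_ia_i-\Delta$ is a linear combination of the signals of users outside $\mathcal W$. Its coefficients are determined by the classes of the members of $\mathcal V$ and by the numbers $|C|$ and $|C\cap\mathcal U|$. Given $\mathcal U$ and $\mathcal V$, the coefficient vector thus lies in a fixed set $\mathcal T$ with

$$
|\mathcal T|\le(K+1)^{|\mathcal V|}(N+1)^{2K}.
$$

Each element of $\mathcal T$ defines a law for $y$ given $u_{\mathcal W^c}$, by using that combination as the channel input. Bound the mutual information by the divergence from the uniform mixture of these laws, and retain the term of the mixture that corresponds to $\Delta$. The left side of (A.6) is then at most

$$
\mathbb E\big[\langle w,\Delta\rangle+\|\Delta\|^2/2+\log|\mathcal T|\big].
$$

For any $\alpha>0$, summing (A.2) over $\mathcal T$ and applying Jensen's inequality gives

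$$
\mathbb E\big[\alpha\langle w,\Delta\rangle-\alpha^2\|\Delta\|^2/2\big]\le\mathbb E\log|\mathcal T|=O(N^{1/4}).
$$

Combine these bounds with (A.6) and (A.7), divide by $pN$, and let $N\to\infty$ and then $\alpha\to0$. The lemma follows from $\sum_i\|a_i-m_i\|^2=\sum_i\|a_i\|^2-\sum_i\|m_i\|^2$. ∎

**A flatness estimate.**

**Lemma A.3.** *Let $e(s)$ be the elementary symmetric polynomial of degree $s$ in $m$ positive numbers whose pairwise ratios are at most $W$. Then $\log e(s)$ is concave in $s$. If $\gamma>0$ and $\gamma m\le s\le(1-\gamma)m$, then*

$$
\vartheta:=\frac{\sqrt{e(s-1)e(s+1)}}{e(s)}\ge1-\Big(\frac{32W}{\gamma^2m}\Big)^{1/3}.
$$

*Proof:* Newton's inequalities give concavity and $\vartheta<1$. Rescale the numbers so that $e(s-1)=e(s+1)$, which leaves $\vartheta$ unchanged. Let $X$ be a sum of independent Bernoulli variables having these numbers as odds. Then $\Pr(X=t)\propto e(t)$, so $\Pr(X=s+t)\le\vartheta^{|t|}$ and

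$$
\mathbb E(X-s)^2\le4/(1-\vartheta)^3 .
$$

If all success probabilities are at most $\gamma/2$, or all are at least $1-\gamma/2$, then $|\mathbb EX-s|\ge\gamma m/2$. Otherwise all odds lie in $[\gamma/(2W),2W/\gamma]$, and $X$ has variance at least $\gamma m/(8W)$. In either case $\mathbb E(X-s)^2\ge\gamma^2m/(8W)$, which proves the claim. ∎

**Candidate lists and cells.** We now prove (4). We may assume that $D=\liminf D_N$ is finite, and pass to a subsequence along which $D_N\to D$. Fix $\lambda>0$ and $\tau\in(0,1/2)$.

Choose a finite quantizer $q$ on $\mathbb R^d$ such that $\mathbb E\|x-\tilde x\|^2\le\tau^2$, where $x\sim\nu$ and $\tilde x$ is redrawn from $\nu$ conditionally on $q(x)$.

Generate each state as follows. Draw a list of $J+1$ independent candidates $u_i^0,\dots,u_i^J$ from the law of $u_i$. Draw an independent uniform *label* $\sigma_i\in\{0,\dots,J\}$, and set $u_i=u_i^{\sigma_i}$. By the law of large numbers, we can fix $J$ such that

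$$
H(q(x_i)\mid\text{list of }i)\ge H(q(x_i))-\tau.\tag{A.8}
$$

Let $\mathcal G$ consist of $y$ and all the lists. It determines the candidate signals $a_i^j=a_i(u_i^j)$ and the candidate vectors $x_i^j$.

We use two more parameters, $R$ and $\ell$. From here on, $o(1)$ denotes a term that vanishes as $N\to\infty$, then $\ell\to\infty$, then $R\to\infty$. Constants in $O(\cdot)$ do not depend on $N$ or $\ell$.

Call label $j$ *admissible* for user $i$ if $\|a_i^j\|\le R$ and $\|x_i^j\|\le R$. Let $\omega_i$ be the concatenation of the pairs $(a_i^j,x_i^j)$, with zeros in the inadmissible positions. Then $\|\omega_i\|\le R':=R\sqrt{2(J+1)}$.

Partition the users into *cells* according to their sets of admissible labels. Write $C(i)$ for the cell of $i$, and $\Sigma_C$ for the empirical covariance of the $\omega_i$ in cell $C$. We refine the partition until

$$
\frac1N\sum_i\|\Sigma_{C(i)}\|\le\ell^{-9}.\tag{A.9}
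$$

While (A.9) fails, split each cell by the sign of the centered projection onto a top eigenvector of $\Sigma_C$. This projection is bounded by $2R'$, so its mean absolute value is at least $\|\Sigma_C\|/(2R')$. Each round therefore raises the mean squared norm of the cell centroids, weighted by cell size, by at least $\ell^{-18}/(2R')^2$. That mean never exceeds $R'^2$. The final partition is thus a function of $\mathcal G$, and its number of cells is bounded independently of $N$.

**A sample of similar users.** Choose a uniformly random user $U$. Let $C$ be its cell, with centroid $(\bar a^j,\bar x^j)_j$. Draw from $C$, uniformly and with replacement, $J+1$ groups of $\ell$ users, indexed by $0,\dots,J$. Each sampled user is marginally uniform among all users and independent of the system. Also draw an independent $\xi\sim\mathcal N(0,\tau^{-1}I_{J+1})$.

Let $\mathcal E$ be the event that all of the following hold.

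(a) The sampled users and $U$ are distinct, and $\|\xi\|\le\log\ell$.

(b) For all distinct sampled $i,i'$ and all admissible $j,j'$,

$$
|\langle a_i^j,a_{i'}^{j'}\rangle-\langle\bar a^j,\bar a^{j'}\rangle|\le\ell^{-3},\qquad\|x_i^j-\bar x^j\|\le\ell^{-3}.
$$

(c) For all sampled $i$ and admissible $j$, $|\langle w,a_i^j\rangle|\le(\log\ell)/20$.

(d) Every label held by at least $|C|/R$ users of $C$ is held by at least $\ell/(2R)$ users in each group.

We check that $\Pr(\mathcal E)=1-o(1)$. For (a), $\mathbb E[1/|C|]$ is the expected number of cells divided by $N$. For (b), each deviation has second moment $O(\ell^{-9})$ by (A.9), and there are $O(\ell^2)$ deviations. For (c), applying (A.2) to $\pm40a_i^j$ bounds each failure probability by $2e^{800R^2}\ell^{-2}$. Finally, (d) follows from Chebyshev's inequality.

**The posterior is close to a lattice Gaussian.** Reveal to the server $\mathcal G$, the cell $C$, the sample, and the labels of all unsampled users. Let $\mathcal J$ be the set of admissible labels held by at least $|C|/R$ unsampled users of $C$. If $\mathcal J$ is empty or the sample has a repetition, reveal all remaining labels.

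Otherwise put $j_0=\min\mathcal J$. Call a user in group $j\in\mathcal J\setminus\{j_0\}$ *hidden* if its label is $j_0$ or $j$. Reveal which users are hidden, and the labels of all other users. Also reveal $s_j+\xi_j$, where $s_j$ counts the hidden users of group $j$ with label $j$.

Let $V_{\rm post}$ be the variance of $S$ given everything revealed. Side information cannot increase the minimum mean-squared error, so

$$
\mathbb EV_{\rm post}\le dD_N.\tag{A.10}
$$

Apply Lemma A.1 to the centroids with labels in $\mathcal J$, taking $j_0$ as the base point. We claim that, uniformly on $\mathcal E\cap\{\mathcal J\ne\emptyset\}$,

$$
V_{\rm post}\ge V(0)-o(1).\tag{A.11}
$$

The sample depends on the system only through $\mathcal G$. The posterior of the hidden labels is therefore proportional to (A.1) times the likelihood of the noisy counts.

Describe a candidate labelling relative to the true one. For a hidden user $i$ in group $j$, put

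$$
g_i=\mathbf 1\{\text{candidate label is }j\}-\mathbf 1\{\sigma_i=j\},\qquad\Delta_i=a_i^j-a_i^{j_0}.
$$

Let $z_j$ be the sum of the $g_i$ in group $j$, and restrict $\xi$ to the groups in use. Up to a constant, the log posterior weight is

$$
\sum_ig_i\langle w,\Delta_i\rangle-\tfrac12\Big\|\sum_ig_i\Delta_i\Big\|^2-\tfrac\tau2\|z-\xi\|^2 .
$$

By (b), with $j(i)$ denoting the group of $i$,

$$
\Big\|\sum_ig_i\Delta_i\Big\|^2=\|a(z)\|^2+\sum_ig_i^2\big(\|\Delta_i\|^2-\|\bar a^{j(i)}-\bar a^{j_0}\|^2\big)+O(1/\ell).
$$

Here $g_i^2=\pm g_i$, with the sign fixed by the true label. The weight is consequently proportional to

$$
e^{O(1/\ell)}\,e^{-Q(z)/2+\tau\langle\xi,z\rangle}\prod_ir_i^{g_i},
$$

where $|\log r_i|\le(\log\ell)/10+2R^2$ by (c). Summing over labellings with a given $z$ replaces the product by a constant times $\prod_je_j(s_j+z_j)$. Here $e_j(s)$ is the elementary symmetric polynomial of degree $s$ in the $r_i$ of the hidden users of group $j$.

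Put $b_j'=\log\big(e_j(s_j+1)/e_j(s_j)\big)$. For $m$ numbers, the ratio $e(s+1)/e(s)$ is $(m-s)/(s+1)$ times a weighted mean of those numbers. Hence (d) gives $b_j'=O(\log\ell)$. By concavity,

$$
e_j(s_j+z_j)\le e_j(s_j)e^{b_j'z_j}\quad\text{for every integer }z_j .
$$

By (d), Lemma A.3 applies throughout $|z_j|\le\ell^{1/10}$, with $m\ge\ell/R$, $\gamma=1/(3R)$ and $W=O(\ell^{1/5})$. The second differences of $\log e_j$ in this range are $O(\ell^{-4/15})$. So the last inequality is tight there up to a factor $e^{O(\ell^{-1/15})}$.

Set $b=b'+\tau\xi$. We have shown that every $z$ with $\|z\|\le\ell^{1/10}$ has posterior probability at least $(1-o(1))G_b(z)$. Outside this ball $G_b(z)\le e^{-\tau\|z\|^2/4}$ for large $\ell$, because $\|b\|=O(\log\ell)$.

Write a variance as half the mean squared difference of two independent copies. The preceding bounds show that the posterior variance of $x(z)$ is at least $(1-o(1))V(b)-o(1)$. By (b), the candidate sum equals $S+x(z)+O(\ell^{-2})$. Since $V(b)\ge V(0)$ and $V(0)=O(1)$, this proves (A.11).

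**Entropy balance.** Let $\mathcal H$ consist of $\mathcal G$, all labels, $C$ and the sample. Given $\mathcal H$, the user $U$ is uniform on $C$. Redraw $\tilde x$ from $\nu$ conditionally on $q(x_U)$, so that $\tilde x\sim\nu$. We bound $h(\tilde x\mid\mathcal H)$ from both sides.

Given $\mathcal G$, the sequence $(q(x_i))_i$ can be described by its empirical distribution in each cell, followed by its index among the sequences with those distributions. The first part costs $o(N)$ nats. Together with (A.8), this gives

$$
NH(q(x_U)\mid\mathcal H)+o(N)\ge H\big((q(x_i))_i\mid\mathcal G\big)\ge NH(q(x_U))-N\tau-I(u;y).
$$

By data processing,

$$
h(\tilde x\mid\mathcal H)\ge h(\nu)-\tau-I(u;y)/N-o(1).\tag{A.12}
$$

For the upper bound, take the function $\psi$ of Lemma A.1, or $\psi=\nu$ if $\mathcal J$ is empty. It is determined by $\mathcal H$, so

$$
h(\tilde x\mid\mathcal H)\le-\mathbb E\log\big((1-\tau)\psi(\tilde x)+\tau\nu(\tilde x)\big).
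$$

Let $\mathcal E'=\mathcal E\cap\{\sigma_U\in\mathcal J\}$. The true label of $U$ is inadmissible with probability at most $d(E+1)/R^2$. It is admissible but outside $\mathcal J$ with probability at most $(J+1)/R+o(1)$. Thus $\Pr(\mathcal E')=1-o(1)$.

Outside $\mathcal E'$, retain only the term $\tau\nu$. Its contribution is $o(1)$, because $\log\nu(\tilde x)$ is integrable and has a fixed law. On $\mathcal E'$, retain only $(1-\tau)\psi$ and use (A.4) with $j=\sigma_U$. Its terms are bounded as follows.

- By (A.10) and (A.11), $\mathbb E[\mathbf 1_{\mathcal E'}V(0)]\le dD+o(1)$.
- By (A.9) and the choice of $q$, $\mathbb E[\mathbf 1_{\mathcal E'}\|\tilde x-\bar x^{\sigma_U}\|^2]\le2\tau^2+o(1)$.
- Classify the users with admissible true labels by cell and label, and let $m_i$ be as in Lemma A.2. The mean over a fraction $t$ of a cell differs from the centroid by at most $(\|\Sigma_C\|/t)^{1/2}$. Hence $\mathbb E[\mathbf 1_{\mathcal E'}\|\bar a^{\sigma_U}-m_U\|^2]\le(J+1)\ell^{-9}$, and so $\mathbb E[\mathbf 1_{\mathcal E'}\|\bar a^{\sigma_U}\|^2]\le\mathbb E\|m_U\|^2+o(1)$.

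Combining these bounds with (A.12) yields

$$
2h(\nu)\le d\log\frac{2\pi}{e\lambda}+\lambda dD+\Big(\mathbb E\|m_U\|^2+\frac2NI(u;y)\Big)+(\lambda d+9)\tau+o(1).
$$

By Lemma A.2, the large parenthesis is at most $dE+o(1)$. Taking the limits and then letting $\tau\to0$ gives

$$
\lambda D\ge2+\log(\lambda\beta)-E .
$$

The choice $\lambda=e^{E-1}/\beta$ proves (4).

**The case $E<1$.** Append an analog transmission of $\sqrt{1-E}\,x_i$. It provides an estimate of $S$ whose error is centered, independent of the original error, and of variance $1/(1-E)$ per coordinate. The best convex combination of the two estimates has distortion $(D_N^{-1}+1-E)^{-1}$. The extended protocol has energy $1$, so (4) gives $D^{-1}+1-E\le\beta^{-1}$. ∎

### B. Proofs of Lemma 1 and Theorem 2

**Counting.** Both decision rules commute with integer shifts, so the errors depend only on the noise. For a standard Gaussian $w$ and $t\ge1$,

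$$
\mathbb E\big[w^2\mathbf 1\{|w|\ge t\}\big]\le2t^2e^{-t^2/2}.
$$

A wrong decision in the first stage requires $|w|\ge(1-\alpha)\sqrt{T_k}$, and its size is at most $2|w|/\sqrt{T_k}$. A wrong decision in the second stage requires $|w|\ge\sqrt{T_k}$, and its size is at most $|w|/\sqrt{T_k}$. Therefore

$$
\mathbb E(\hat N_k-N_k)^2\le10e^{-(1-\alpha)^2T_k/2}=\alpha p_k .
$$

The second stage costs $4T_k$ and occurs with probability at most $1/(\alpha^2T_k)$. This proves Lemma 1.

**Index selection.** Fix $x$, and define

$$
g(c)=\delta^{-d/2}\exp\big(\|x\|^2/2-\|x-c\|^2/(2\delta)\big).
$$

A Gaussian integral gives $\mathbb Eg(c_k)=1$. For an infinite codebook and any $r>0$,

$$
\Pr\Big(\min_k\frac k{g(c_k)}>r\Big)\le\exp\Big(-\sum_{k\ge1}\Pr\big(rg(c_1)\ge k\big)\Big)\le e^{1-r}.
$$

The minimum therefore has mean at most $2$. By Jensen's inequality,

$$
\mathbb E\min_k\Big(2\log k+\frac{\|x-c_k\|^2}\delta\Big)\le d\log\frac1\delta+\|x\|^2+2\log2.\tag{B.1}
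$$

Replace $2\log2$ by $2$. By monotone convergence, (B.1) then holds for some finite $M$, on average over a standard Gaussian $x$. By continuity and compactness, a finite $M$ also suffices uniformly over any given bounded set of $x$.

**Energy and distortion.** For $E\le1$, use analog aggregation. For $E>1$, use Algorithm 1. Lemma 1 and (B.1) bound the mean energy per user by

$$
\frac{1+\alpha}{(1-\alpha)^2}\,d\Big(1+\log\frac1\delta\Big)+O_\alpha(1).
$$

The estimation error is $\sum_k(\hat N_k-N_k)c_k+\sqrt\delta\,\tilde w$, where $\tilde w$ is the noise in step 3. The counting errors, the centered codewords and $\tilde w$ are independent. Hence $D_N\le\delta+\alpha$.

Choose $\delta$ slightly above $e^{1-E}$, then $\alpha$ small, then $d_0$ large. For Gaussian inputs, run the algorithm in parallel on blocks of between $d_0$ and $2d_0$ coordinates, which takes $O(d)$ channel uses. ∎

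### C. Proof of Theorem 3

**Lower bound.** Let the $x_i$ be independent and uniform on the ball of radius $\sqrt d$, and set

$$
f_i(\theta)=\tfrac\mu2\|\theta\|^2-\zeta\langle x_i,\theta\rangle .
$$

Then $\theta^*=\zeta S/(\mu N)$ and $\nabla f_i(\theta^*)=\zeta(S/N-x_i)$, so AS1–AS3 hold. With $\hat S=\mu N\hat\theta/\zeta$, the excess loss is $\zeta^2\|\hat S-S\|^2/(2\mu N^2)$. By Stirling's formula, the entropy power of $x_i$ tends to $1$ as $d\to\infty$. Theorem 1 gives the lower bound.

**Upper bound.** Fix a large $d$, and put $K=\lceil2(L/\mu)\log N\rceil$. A gradient step of size $1/L$ contracts distances by the factor $1-\mu/L$. Suppose that the gradients carry independent centered noise of variance $v$ per coordinate. The mean squared distance to the fixed point after $t$ steps is then at most $(1-\mu/L)^{2t}$ times its initial value, plus $O(v)$.

The protocol has three phases.

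1. Starting from $0$, run $K$ gradient steps in which the users send $N^{-1/4}\nabla f_i(\theta_t)$. Here $v=N^{-3/2}$. Project the result onto the ball of radius $B$, obtaining $\theta'$. Then $\mathbb E\|\theta'-\theta^*\|^2=O(N^{-3/2})$, and the energy used is $O(KN^{-1/2})$.

2. The vectors $\nabla f_i(\theta')$ are bounded by $B+2LB$, and their average mean squared norm is at most $d\zeta^2+o(1)$. Rescale them and apply Theorem 2 with energy $E'<E$. The server obtains $\nabla F(\theta')+e$, where
$$
\mathbb E\|e\|^2\le d\zeta^2\big(D^*(E')+\epsilon+o(1)\big)/N^2 .
$$

3. Starting from $\theta'$, run $K$ gradient steps in which the users send $\sqrt N\big(\nabla f_i(\theta_t)-\nabla f_i(\theta')\big)$. The server rescales the output and adds the estimate from phase 2. The last iterate is $\hat\theta$.

Phase 3 is gradient descent on $F+\langle e,\cdot\rangle$ with $v=N^{-3}$. Its fixed point $\theta^\circ$ satisfies $\nabla F(\theta^\circ)=-e$ and $\|\theta^\circ-\theta^*\|\le\|e\|/\mu$. Thus $\mathbb E\|\theta_t-\theta'\|^2=O(N^{-3/2})$ throughout the phase, and its energy is $O(KN^{-1/2})$. Also $\mathbb E\|\hat\theta-\theta^\circ\|^2=O(N^{-3})$.

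The total energy is at most $E$ for large $N$. By strong convexity,

$$
F(\hat\theta)-F(\theta^*)\le\frac{\|\nabla F(\hat\theta)\|^2}{2\mu}\le\frac{\big(\|e\|+L\|\hat\theta-\theta^\circ\|\big)^2}{2\mu}.
$$

Take expectations. Since $E'<E$ and $\epsilon>0$ are arbitrary, (5) follows. ∎

### D. Proof of Theorem 4

We correlate part of the noise with one user's signal, in a way that almost preserves the server's error. All information quantities below are conditional on the common randomness.

**Splitting the noise.** Fix $\tau\in(0,1)$. Write $w=\sqrt\tau\,w_1+\sqrt{1-\tau}\,w_2$ with $w_1,w_2$ independent standard Gaussian vectors, and draw an independent $w_3\sim\mathcal N(0,I_d)$. Put

$$
\Omega=(\Omega_1,\Omega_2)=\Big(\sum_ia_i+\sqrt\tau\,w_1,\ S+\sqrt\tau\,w_3\Big).
$$

The Gaussian capacity bound gives $I(u;\Omega)=O((n+d)\log N)=o(N)$. As the states are independent, $\frac1N\sum_iI(u_i;\Omega)\to0$.

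**Changing the coupling.** Fix $i$, and put $a=a_i/\sqrt{1-\tau}$. Let $\xi_t=b_t-ta$ for $t\in[0,1]$, where $b$ is an independent Brownian motion. Let $m_t=\mathbb E[a\mid\Omega,\xi_{[0,t]}]$.

By the innovation theorem [18], $\eta_t=\xi_t+\int_0^tm_s\,ds$ is a standard Brownian motion independent of $\Omega$. So $y'=\Omega_1+\sqrt{1-\tau}\,\eta_1$ has the same joint law with $\Omega$ as $y$ does. Comparing both estimates with $\Omega_2$ shows that $\hat S(y')$ has distortion at most

$$
D'=\big(\sqrt{D_N}+2\sqrt\tau\big)^2 .
$$

**Two information bounds.** Let $\mathcal F$ consist of $w_1$ and the other users' states. Given $\mathcal F$, either $y'$ or $y$ yields an estimate of $x_i$ with distortion at most $D'$. An output distributed like $y$ can be simulated from $-\xi_1$ and $\mathcal F$. The Gaussian rate–distortion bound therefore gives

$$
I(u_i;y'\mid\mathcal F)\ge\tfrac d2\log\tfrac1{D'},\qquad I(u_i;\xi)\ge\tfrac d2\log\tfrac1{D'} .
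$$

Given $\mathcal F$, the output $y'$ is a function of $a+\eta_1=b_1+\int_0^1m_t\,dt$. By Girsanov's theorem [18], the expected divergence of this vector from $\mathcal N(0,I_n)$, conditionally on $(u,w_1,w_3)$, is at most $\frac12\int_0^1\mathbb E\|m_t\|^2dt$. Duncan's formula [19] states that $I(u_i;\xi\mid\Omega)=\frac12\int_0^1\mathbb E\|a-m_t\|^2dt$. Hence

$$
I(u_i;y'\mid\mathcal F)\le\tfrac12\mathbb E\|a\|^2-I(u_i;\xi\mid\Omega)\le\tfrac12\mathbb E\|a\|^2-I(u_i;\xi)+I(u_i;\Omega).
$$

Averaging over $i$ gives $\log(1/D')\le E/(2(1-\tau))+o(1)$. Let $N\to\infty$ and then $\tau\to0$. ∎
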